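# Model selection using convex penalties: the price of consistency and a square-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** The elastic net, its hierarchically weighted versions and many other convex penalties select variables consistently only under an irrepresentable condition. We ask whether a better designed convex penalty could do without one. To each design we attach a *projection score* Λ, the greatest length of a walk of successive orthogonal projections onto sparse models. Every convex penalty that avoids false selections has worst-case prediction error at least of order Λ, up to an additive parametric term, and an explicit norm attains Λ up to the usual sparse regression factor. The irrepresentable condition can therefore always be removed, but the price is often exponential. For *every* design with bounded variance inflation and $p\ge n^{1+\epsilon}$ covariates, sparsity $n^{1/2+\epsilon}$ forces error $\exp(cn^{\epsilon})$ on *every* such penalty, even under oracle tuning. Under restricted isometry with constant δ and sparsity k, the worst-case price is exponential in $\delta^2k$. This order is reached by covariates generated along a hierarchical tree.

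**Keywords and phrases:** Convex penalty, hierarchical scores, irrepresentable condition, successive projections, weak oracle property.

## 1. Introduction

We work with the linear model

$$\mathbf y=\mathbf X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

in which $\sigma>0$, the $n\times p$ design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is fixed, and $\beta^0$ has at most $k$ nonzero entries. Many selection procedures take the form

$$\hat\beta\in\operatorname{argmin}_\beta\ \tfrac12\|\mathbf y-\mathbf X\beta\|^2+\lambda f(\beta)\tag{1.2}$$

with a convex penalty $f$. The Lasso (Tibshirani, 1996) is selection consistent only under an irrepresentable condition (Zhao and Yu, 2006; Zou, 2006). Penalties designed for correlated covariates include the elastic net (Zou and Hastie, 2005), OSCAR (Bondell and Reich, 2008) and the hierarchical elastic net of Qiao, Lian and Xie (2016), which weights each covariate by a score built from its ancestors in a tree.

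Changing the penalty has changed the condition without eliminating it. Jia and Yu (2010) found the version for the elastic net. Qiao, Lian and Xie (2016) proved that a hierarchical version, HEIC, is sufficient and essentially necessary for their estimator. Lee, Sun and Taylor (2015) and Vaiter, Peyré and Fadili (2018) derived such conditions for broad families of penalties. In contrast, folded concave penalties select correctly and estimate at the oracle rate under eigenvalue conditions on the design alone (Zhang, 2010; Loh and Wainwright, 2017).

Qiao, Lian and Xie (2016) close by asking about other scores, other penalties and convergence rates. We take up these questions together:

- If a convex penalty may be tailored freely to the design, and to any tree on the covariates, how accurate can it be while still selecting correctly?

Our answer has two parts. First, for each design the best attainable error is governed by one geometric quantity, the projection score. Second, when $p$ is much larger than $n$, this score grows exponentially once $k$ passes $\sqrt n$, however well conditioned the design is. Nonconvex methods work up to $k$ of order $n/\log p$.

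To our knowledge, earlier lower bounds do not address this question. Zhang, Wainwright and Jordan (2017) treat separable penalties, and Kelner et al. (2021) treat the preconditioned Lasso, both on specially built ill-conditioned designs. Celentano and Montanari (2022) and Tan, Yang and Rush (2026) compare convex penalties with Bayes estimation in mean squared error for random designs. Yang (2005) shows that no consistent selector retains the exact parametric minimax rate, but the loss there can grow arbitrarily slowly. The closest precursor of our argument is the large signal bias of Bellec (2018), which bounds the error of a given seminorm penalty from below by letting the signal grow. We show that correct selection forces such a bias on every convex penalty, and we quantify it.

Section 2 constructs the scores and treats fixed penalties. Section 3 allows arbitrary tuning. Section 4 bounds the scores for arbitrary, Gaussian and hierarchical designs. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

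### 1.1. Terminologies and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and scale the columns so that $\|\mathbf x_j\|=1$. Throughout, $1\le k\le p/2$ and any $2k$ columns are linearly independent. This is the condition for $k$-sparse vectors to be identifiable.

A *model* is a set $S\subset\{1,\dots,p\}$ with $|S|\le k$, possibly empty. For any index set $S$, let $V_S$ be the span of its columns, $P_S$ the orthogonal projection onto $V_S$, and $Q_S=I-P_S$. Put

$$\kappa=\min\{\|Q_A\mathbf x_j\|:\ A\text{ a model},\ j\notin A\}>0,$$

so that $\kappa^{-2}$ is the largest variance inflation factor. The design has *restricted isometry constant* $\delta$ if the Gram matrix of any $2k$ columns has its eigenvalues in $[1-\delta,1+\delta]$.

For $b\ge0$, let $\mathcal B(b)$ be the set of $k$-sparse vectors whose nonzero entries are at least $b$ in absolute value. The support of $\beta^0$ is $S^0$. A *penalty* is any proper convex function $f:\mathbb R^p\to(-\infty,\infty]$. It may depend on $\mathbf X,\sigma,k,b$ and any side information, but not on $\mathbf y$ or $\beta^0$.

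## 2. Convex model selection when the penalty is fixed

In this section $\lambda>0$ is nonrandom and does not depend on $\beta^0$.

### 2.1. Weak oracle property

We borrow the name of the following property from Lv and Fan (2009), and use a mild version of it.

**Definition 2.1 (Weak oracle property).** The procedure (1.2) has the *weak oracle property with radius $B$ on $\mathcal B(b)$* if, for every $\beta^0\in\mathcal B(b)$, there is an event of probability at least $3/4$ on which some minimizer satisfies:

W1. $\operatorname{supp}(\hat\beta)\subset S^0$.

W2. $\|\mathbf X(\hat\beta-\beta^0)\|\le B$.

Let $B^*(b)$ be the infimum of such $B$ over all penalties and all $\lambda$.

W1 and W2 imply $\|\hat\beta-\beta^0\|_\infty\le B/\kappa$, and hence correct signs when $b>B/\kappa$. On designs with bounded sparse eigenvalues, the nonconvex methods cited above achieve W1 and W2 with $b\asymp\sigma\sqrt{\log p}$ and $B\asymp\sigma\sqrt k$.

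### 2.2. Construction of projection scores

Given $u\in\mathbb R^n$ and models $S_1,\dots,S_T$, the associated *walk* is

$$u_0=u,\qquad u_t=P_{S_t}u_{t-1}.$$

Its *steps* are the vectors $d_t=u_{t-1}-u_t\perp V_{S_t}$, and its *length* is $\sum_t\|d_t\|$. The walk *retains* a model $A$ if every $S_t$ contains $A$ and $S_T=A$. Such a walk ends at $P_Au$, and its steps do not change when an element of $V_A$ is added to $u$.

**Definition 2.2 (Projection scores).** Let $N_A(u)$ be the supremum of the lengths of walks from $u$ that retain $A$. Put $N=N_\emptyset$. The *projection score* of the design is

$$\Lambda=\sup_{\|u\|=1}N(u).$$

For example, suppose that $\mathbf x_1$ and $\mathbf x_2$ have correlation $\rho\in[0,1)$. Projecting back and forth between them gives

$$N(\mathbf x_1)\ge\sqrt{1-\rho^2}\,(1+\rho+\rho^2+\cdots)=\sqrt{(1+\rho)/(1-\rho)}.$$

The scores accumulate along chains of nested models, much as hierarchical scores accumulate along chains of ancestors.

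**Lemma 2.1.** *Let $|A|<k$, let $i,j\notin A$ be distinct, and put $c=\langle Q_A\mathbf x_j,\mathbf x_i\rangle/\|Q_A\mathbf x_i\|^2$. Take a walk from $\mathbf x_j$ retaining $A\cup\{i\}$ and a walk from $\mathbf x_i$ retaining $A$. Concatenating their models gives a walk from $\mathbf x_j$ retaining $A$. Its steps are those of the first walk, followed by $c$ times those of the second. In particular,*

$$N_A(\mathbf x_j)\ge N_{A\cup\{i\}}(\mathbf x_j)+|c|\,N_A(\mathbf x_i).\tag{2.1}$$

That $\Lambda$ is finite follows from known results on products of projections (Meshulam, 1996; Güntürk and Thao, 2019). We need an explicit bound. Define

$$\theta=\max_{S,S'\text{ models}}\|(P_S-P_{S\cap S'})(P_{S'}-P_{S\cap S'})\|.$$

Identifiability gives $V_S\cap V_{S'}=V_{S\cap S'}$, so $\theta<1$.

**Theorem 2.1.** *For every design,*

$$\Lambda^2\le3k\Big(\frac{1+\theta^2}{1-\theta^2}\Big)^{k+1}.$$

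*If the restricted isometry constant is $\delta\le1/2$, then $\Lambda^2\le5k\exp(3\delta^2k)$.*

For a fixed sequence of models, the length of the walk is a seminorm in $u$. Hence $N$ is a norm, with $\|u\|\le N(u)\le\Lambda\|u\|$. Starting a walk with the model $S$ shows that

$$N(u)\ge N(P_Su)+\|Q_Su\|.\tag{2.2}$$

Inequality (2.2) is a built-in irrepresentable condition. Indeed, HEIC without the ridge term, imposed for all signs, says that replacing an inactive covariate by its projection onto the active ones lowers the weighted $l_1$ penalty by a definite amount.

We extend $N$ to coefficient vectors by the latent group construction of Jacob, Obozinski and Vert (2009):

$$\Omega(\beta)=\min\Big\{\sum_SN(\mathbf X\beta^S):\ \beta=\sum_S\beta^S,\ \operatorname{supp}(\beta^S)\subset S\Big\}.\tag{2.3}$$

The sums run over all models. This is a norm on $\mathbb R^p$, and by the triangle inequality it equals $N(\mathbf X\beta)$ when $\beta$ is $k$-sparse.

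### 2.3. Theoretical results

The penalty $\Omega$ needs nothing from the design beyond identifiability.

**Theorem 2.2 (Model selection consistency).** *Let $0<\alpha<1$, $f=\Omega$ and*

$$\lambda=\sigma\big\{\sqrt{2k}+\sqrt{2k\log(ep/k)+2\log(1/\alpha)}\big\}.$$

*For every $k$-sparse $\beta^0$, with probability at least $1-\alpha$, every minimizer of (1.2) satisfies W1 and W2 with $B=2\lambda\Lambda$. On this event it also has the correct signs if $\min_{j\in S^0}|\beta^0_j|>2\lambda\Lambda/\kappa$.*

No convex penalty can avoid the factor $\Lambda$, however strong the signals are assumed to be.

**Theorem 2.3 (Price of consistency).** *For every design and every $b\ge0$,*

$$\sigma\big(\Lambda/2-8\sqrt k\big)\ \le\ B^*(b)\ \le\ 8\sigma\Lambda\sqrt{k\log(ep/k)}.$$

For seminorms, which include the weighted Lasso, OSCAR and the group penalties, selection alone already carries this price.

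**Corollary 2.1.** *Let $f$ be a seminorm and $b>0$. Suppose that, for every $\beta^0\in\mathcal B(b)$, some minimizer of (1.2) has support exactly $S^0$ on an event of probability at least $4/5$. Then $b\ge\sigma\{\kappa\Lambda/(2k)-14\}$.*

## 3. Convex model selection when the penalty is tuned

### 3.1. Solution paths

Say that $\hat\beta$ lies on the *solution path* of $f$ at $\mathbf y$ if $f(\hat\beta)<\infty$ and $\hat\beta$ minimizes $\|\mathbf y-\mathbf X\beta\|$ over $\{\beta:f(\beta)\le f(\hat\beta)\}$. The path contains the solutions of (1.2) for all $\lambda>0$, and those of its constrained and square-root versions.

The *path has the weak oracle property* if Definition 2.1 holds with "some minimizer" replaced by "some point of the path". That point may be chosen with knowledge of both $\mathbf y$ and $\beta^0$. A lower bound for the path therefore covers AIC, BIC, cross-validation and every other rule for choosing $\lambda$.

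### 3.2. Theoretical results

The relevant score now involves a pair of walks:

$$\Lambda^\circ=\max_{j\ne j'}\min\{N_{\{j'\}}(\mathbf x_j),\,N_{\{j\}}(\mathbf x_{j'})\}\le\Lambda .$$

**Theorem 3.1 (Price under arbitrary tuning).** *(i) If the solution path of a penalty has the weak oracle property with radius $B$ on $\mathcal B(b)$, then*

$$B\ge\sigma\big(\Lambda^\circ/8-7\sqrt k\big).$$

*(ii) Let $j\ne j'$. Suppose that there is a walk from $\mathbf x_j$ retaining $\{j'\}$ and a walk from $\mathbf x_{j'}$ retaining $\{j\}$. Suppose that each has length at least $\ell>0$ and that all their nonzero steps have length at least $\Delta>0$. Then $B\ge\sigma(\ell/8-7\sqrt k)$, even if the property is required only for those $\beta^0\in\mathcal B(b)$ with*

$$\|\mathbf X\beta^0\|\le4\ell(\sigma\ell+kb)/\Delta .$$

The proof bends the two walks into a closed loop of signals. If $B$ were small, the penalty would have to decrease strictly all the way around the loop.

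## 4. Size of the projection scores

### 4.1. Arbitrary designs

With many more than $n$ covariates, partial correlations of order $n^{-1/2}$ cannot be avoided. Recursion (2.1) compounds them.

**Theorem 4.1 (Square-root barrier).** *Put $\gamma=\kappa^2/\sqrt{2n}$. For every design and every integer $h\ge1$ with $2nh<p$, the walks required in Theorem 3.1(ii) exist with*

$$\ell=\kappa(k\gamma/h)^h,\qquad\Delta=\kappa\gamma^h.$$

*Moreover, every design satisfies*

$$\Lambda^\circ\ge\frac\kappa e\exp\Big(\min\Big\{\frac{\kappa^2k}{4\sqrt n},\ \frac p{2n}\Big\}\Big).\tag{4.1}$$

Combining (4.1) with Theorem 3.1(i) gives our main conclusion.

**Corollary 4.1.** *Fix $\epsilon,\kappa_0>0$. There is $c>0$ such that the following holds for all large $n$. For every design with $\kappa\ge\kappa_0$, $p\ge n^{1+\epsilon}$ and $k\ge n^{1/2+\epsilon}$, and for every $b$, no convex penalty has a solution path with the weak oracle property of radius $\sigma\exp(cn^\epsilon)$ on $\mathcal B(b)$.*

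The exponent $1/2$ is sharp. Gaussian designs have pairwise correlations $O(\sqrt{\log p/n})$. For $k\le c\sqrt{n/\log p}$, the Lasso therefore has the property with $B\asymp\sigma\sqrt{k\log p}$ (Tropp, 2006; Wainwright, 2009).

The barrier does not depend on exponentially large signals. In the setting of Corollary 4.1, fix $h$ and suppose $b/\sigma$ is polynomial in $n$. Theorem 3.1(ii) then gives $B\ge\sigma(c_hn^{\epsilon h}-7\sqrt k)$ using only signals with polynomial $\|\mathbf X\beta^0\|/\sigma$.

A lower bound on $\kappa$ is also essentially forced by the selection problem. Let $|A|<k$, $j\notin A$, and let $v\in V_A$ have large coefficients. The means $v+b\mathbf x_j$ and $v+bP_A\mathbf x_j$ come from vectors in $\mathcal B(b)$ with different supports. Their laws are within total variation distance $b\|Q_A\mathbf x_j\|/(\sigma\sqrt{2\pi})$. If any method recovers supports on $\mathcal B(b)$ with probability $3/4$, it follows that $\kappa\ge\sigma/b$ at sparsity $k-1$.

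### 4.2. Example 1: independent covariates

For Gaussian designs, the requirement that $p$ be much larger than $n$ disappears and the exponent gains a logarithm.

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let the columns be independent and uniform on the unit sphere, and put $L=\log(p/k)$. Suppose $k\ge2$, $p\ge C_0k$ and $n\ge\max(2k,L)$. With probability at least $1-e^{-k}-2e^{-n/8}$,*

$$\Lambda\ge\sqrt{k/2}\,\exp\Big(\frac k5\sqrt{\frac Ln}\Big),\qquad\Lambda^\circ\ge\frac12\exp\Big(\frac k5\sqrt{\frac Ln}\Big).$$

At the usual sample size $n\asymp k\log(p/k)$, the price is thus at least $\exp(c\sqrt k)$ for large $k$, although the covariates are independent.

### 4.3. Example 2: hierarchically generated covariates

Take two complete $m$-ary trees of height $h$, where $m\ge2$ and $h\ge1$, and place a covariate at every node. Let $n=p$ be the number of nodes, let $(\mathbf e_i)$ be the standard basis, and fix $0<\delta\le1/2$. Set $\mathbf x_i=\mathbf e_i$ at the two roots, and elsewhere set

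$$\mathbf x_i=\rho\,\mathbf x_{\mathrm{parent}(i)}+\sqrt{1-\rho^2}\,\mathbf e_i,\qquad\rho=\frac{\delta}{3\sqrt m}.\tag{4.2}$$

The height of a node is the number of generations below it.

**Theorem 4.3.** *Consider the design (4.2) with $k=mh+1$.*

*(i) All eigenvalues of $\mathbf X^T\mathbf X$ lie in $[1-\delta,1+\delta]$.*

*(ii) $\Lambda^\circ\ge\frac45(\delta\sqrt m/5)^h$.*

*(iii) Let $W=\operatorname{diag}(w_j)$ with $w_j=(2\delta\sqrt m)^{\mathrm{height}(j)}$, and let $\Sigma=\mathbf X^T\mathbf X$. For every nonempty model $S$, the absolute row sums of $W_{S^c}^{-1}\Sigma_{S^cS}\Sigma_{SS}^{-1}W_S$ are at most $11/14$.*

Choosing $m=\lceil(5e/\delta)^2\rceil$ gives $\Lambda^\circ\ge\frac45\exp\{\delta^2(k-1)/185\}$. The exponent $\delta^2k$ in Theorem 2.1 is therefore of the right order.

Choosing instead a fixed $m$ with $m^\epsilon\ge25/\delta^2$ gives $k=O(\log p)$ and $(\Lambda^\circ)^2\ge p^{1-\epsilon}/7$. On this nearly orthogonal design, a convex penalty that avoids false selections has squared error of order at least $\sigma^2p^{1-\epsilon}$. This is almost that of least squares on all $p$ covariates.

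Part (iii) says that scores $1/w_j$, geometric in the depth, satisfy HEIC without the ridge term for all supports and signs. Their growth per generation is within a factor of ten of the growth that part (ii) forces on every convex penalty.

## 5. Concluding remarks

A convex penalty can be made selection consistent on any identifiable design, and the projection score measures what this costs in accuracy. Beyond the square-root barrier, no choice of scores, groups or ridge terms in (1.2) makes the cost moderate.

Some limits of these results should be stated. First, the lower bounds concern guarantees that hold for all sparse signals on a given design. For a signal chosen independently of a random design, or for most supports and signs of an incoherent design, the Lasso succeeds at much larger sparsity (Wainwright, 2009; Candès and Plan, 2009).

Second, the bounds concern the minimizer itself. Thresholding, refitting, rescaling and weights computed from $\mathbf y$ fall outside (1.2). The results show that some such step, or a nonconvex penalty, is needed.

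Third, we do not claim that $\Omega$ can be computed efficiently. Its role is to show that $\Lambda$ is the right quantity.

Finally, two quantitative gaps remain. The bounds in Theorem 2.3 differ by a factor of order $\sqrt{k\log(ep/k)}$. For Gaussian designs, Theorem 4.2 has an exponent of order $(k^2L/n)^{1/2}$, while Theorem 2.1 with the usual isometry constant has one of order $k^2L/n$.

## Appendix

### A.1. Proof of Lemma 2.1

The first walk ends at $P_{A\cup\{i\}}\mathbf x_j=P_A\mathbf x_j+cQ_A\mathbf x_i$. This equals $c\mathbf x_i+v$ for some $v\in V_A$. The projections of the second walk are linear and fix $v$. Its steps from this point are therefore $c$ times its steps from $\mathbf x_i$. Taking suprema gives (2.1). ∎

### A.2. Proof of Theorem 2.1

Fix a walk with $\|u_0\|=1$. Put $g_t=d_t/\|d_t\|$, with $g_t=0$ if $d_t=0$. Set $S_{T+1}=\emptyset$ and $z_{T+1}=0$, and define backwards

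$$z_t=P_{S_t}z_{t+1}+g_t.$$

Since $g_t\perp V_{S_t}$, we have $\langle z_t,u_{t-1}\rangle=\langle z_{t+1},u_t\rangle+\|d_t\|$. The length of the walk is thus $\langle z_1,u_0\rangle\le\max_t\|z_t\|$. Also $\|Q_{S_t}z_t\|\le1$ for all $t\le T+1$.

Let $z=z_{t^*}$ have the largest norm. For $t^*\le t\le T+1$, put

$$A_t=S_{t^*}\cap\dots\cap S_t,\qquad R_t=\|Q_{A_t}z\|.$$

Then $R_{t^*}\le1$ and $R_{T+1}=\|z\|$.

Fix $t$ with $t^*\le t\le T$. The models $S_{t^*},\dots,S_t$ all contain $A_t$, so $P_{A_t}z_{t+1}=P_{A_t}z$. By the maximality of $\|z\|$,

$$\|Q_{A_{t+1}}z_{t+1}\|^2=\|z_{t+1}\|^2-\|P_{A_{t+1}}z\|^2\le R_{t+1}^2.$$

Let $\Pi=P_{A_t}-P_{A_{t+1}}$. Then

$$\Pi z=\Pi z_{t+1}=\Pi(P_{S_{t+1}}-P_{A_{t+1}})z_{t+1}+\Pi Q_{S_{t+1}}z_{t+1}.$$

Because $A_{t+1}=A_t\cap S_{t+1}$, the last two displays give $\|\Pi z\|\le\theta R_{t+1}+1$. Hence

$$R_{t+1}^2=R_t^2+\|\Pi z\|^2\le R_t^2+\frac{2\theta^2}{1+\theta^2}R_{t+1}^2+\frac2{1-\theta^2}.$$

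Here we used $(x+y)^2\le x^2/\omega+y^2/(1-\omega)$ with $\omega=(1+\theta^2)/2$.

With $K=(1+\theta^2)/(1-\theta^2)$, this yields $R_{t+1}^2\le K(R_t^2+2K)$. The set $A_t$ changes at most $k$ times, and $R_t$ changes only when it does. Therefore

$$\|z\|^2\le K^k(1+2kK)\le3kK^{k+1}.$$

Now assume restricted isometry, and let $C=S\cap S'$. The Gram matrix of $\{Q_C\mathbf x_j:j\in(S\cup S')\setminus C\}$ is a Schur complement in the Gram matrix of $S\cup S'$. Its eigenvalues thus lie in $[1-\delta,1+\delta]$.

For such a matrix $G$ and orthogonal vectors $x,y$, Wielandt's inequality states that $|x^TGy|\le\delta\,(x^TGx\cdot y^TGy)^{1/2}$ (Horn and Johnson, 2013). Applying it to vectors supported on $S\setminus C$ and $S'\setminus C$ gives $\theta\le\delta$. Finally, $K\le\min(5/3,e^{3\delta^2})$ when $\delta\le1/2$. ∎

### A.3. Proof of Theorem 2.2

There are at most $(ep/k)^k$ models. By Gaussian concentration and a union bound, with probability at least $1-\alpha$,

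$$\|P_{S\cup S^0}\varepsilon\|<\lambda\quad\text{for every model }S.\tag{A.1}$$

Work on this event, and write $P=P_{S^0}$ and $Q=Q_{S^0}$.

Let $\hat\beta=\sum_S\beta^S$ be an optimal decomposition in (2.3) of a minimizer. Put $u^S=\mathbf X\beta^S$ and $u=\mathbf X\hat\beta$. Let $\tilde\beta$ be supported on $S^0$ with $\mathbf X\tilde\beta=Pu$. By (2.2),

$$\Omega(\tilde\beta)\le\sum_SN(Pu^S)\le\Omega(\hat\beta)-\sum_S\|Qu^S\|.$$

Since $Qu^S\in V_{S\cup S^0}$,

$$\tfrac12\|\mathbf y-u\|^2-\tfrac12\|\mathbf y-Pu\|^2=\tfrac12\|Qu\|^2-\langle\varepsilon,Qu\rangle\ge-\sum_S\|P_{S\cup S^0}\varepsilon\|\,\|Qu^S\|.$$

By (A.1), $\tilde\beta$ has a strictly smaller objective than $\hat\beta$ unless every $Qu^S$ vanishes. Thus each $u^S$ lies in $V_{S^0}$. By identifiability each $\beta^S$ is supported on $S^0$, which proves W1.

It follows that $u$ minimizes $\frac12\|P\mathbf y-v\|^2+\lambda N(v)$ over $v\in V_{S^0}$. As $N$ is $\Lambda$-Lipschitz, $\|P\mathbf y-u\|\le\lambda\Lambda$. Therefore $\|u-\mathbf X\beta^0\|\le\lambda\Lambda+\|P\varepsilon\|\le2\lambda\Lambda$.

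The claim about signs follows because $\kappa|v_j|\le\|\mathbf Xv\|$ for every $k$-sparse $v$ and every $j$. ∎

### A.4. An auxiliary lemma

In this lemma a *solution* means a minimizer in the setting of Section 2, and a point of the path in the setting of Section 3. Put

$$H=B+7\sigma\sqrt k,\qquad D=B+kb.$$

**Lemma A.1.** *Assume the weak oracle property with radius $B$ on $\mathcal B(b)$. Let $S,S'$ be models, $w\in V_S$ and $d\perp V_S$. There exist a response $\mathbf y$ and a solution $\hat\beta$ at $\mathbf y$ whose fit $\nu=\mathbf X\hat\beta$ and residual $r=\mathbf y-\nu$ satisfy*

$$\nu\in V_S,\qquad\|\nu-w\|\le D,\qquad\|P_{S\cup S'}r\|\le H,\qquad\langle r,d\rangle\ge\sigma\|d\|/2.$$

*The property is used only at one $\beta^0$, which satisfies $\|\mathbf X\beta^0\|\le\|w\|+kb$.*

*Proof.* Expand $w$ in the columns of $S$, and set to zero all coefficients smaller than $b$ in absolute value. This gives $\beta^0\in\mathcal B(b)$ with $S^0\subset S$ and $\|\mathbf X\beta^0-w\|\le kb$. Consider three events:

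- The event in the weak oracle property fails with probability at most $1/4$.
- The event $\langle\varepsilon,d\rangle\ge\sigma\|d\|/2$ fails with probability less than $0.7$.
- The event $\|P_{S\cup S'}\varepsilon\|\le7\sigma\sqrt k$ fails with probability at most $2/49$, by Markov's inequality.

These bounds sum to less than one, so some outcome lies in all three events. At that outcome, W1 and W2 give the first two claims. The other two follow from $r=\varepsilon-(\nu-\mathbf X\beta^0)$, since $\nu-\mathbf X\beta^0$ lies in $V_S$ and has norm at most $B$. ∎

### A.5. Proof of Theorem 2.3

The upper bound is Theorem 2.2 with $\alpha=1/4$, for which $\lambda\le4\sigma\sqrt{k\log(ep/k)}$.

The lower bound uses the cyclic monotonicity of subgradients (Rockafellar, 1966). Absorb $\lambda$ into $f$. A minimizer with fit $\nu$ and residual $r$ has $f(\hat\beta)<\infty$ and satisfies

$$f(\beta)-f(\hat\beta)\ge\langle r,\mathbf X\beta-\nu\rangle\quad\text{for all }\beta.\tag{A.2}$$

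Take a walk of length $\ell$ with $\|u_0\|=1$, $S_T=\emptyset$ and $T\ge2$, and let $a>0$. For $2\le t\le T$, apply Lemma A.1 with

$$(S,S',w,d)=(S_t,S_{t-1},au_t,d_t).$$

For $t=1$, apply it with $(S_1,\emptyset,au_1,0)$. Denote the results by $\hat\beta_t,\nu_t,r_t$.

For $t\ge2$, the vector $\nu_{t-1}-\nu_t-ad_t$ lies in $V_{S_{t-1}\cup S_t}$ and has norm at most $2D$. So (A.2) gives

$$f(\hat\beta_{t-1})-f(\hat\beta_t)\ge\langle r_t,\nu_{t-1}-\nu_t\rangle\ge a\sigma\|d_t\|/2-2HD.$$

Since $\nu_T=0$, we also have

$$f(\hat\beta_T)-f(\hat\beta_1)\ge-\langle r_1,\nu_1\rangle\ge-H(a+D).$$

The left sides sum to zero, and $\|d_1\|\le1$. Hence

$$0\ge a\sigma(\ell-1)/2-aH-2THD.$$

Divide by $a$, let $a\to\infty$, and take the supremum over walks. This gives $H\ge\sigma(\Lambda-1)/2$, and so $B\ge\sigma(\Lambda/2-8\sqrt k)$. ∎

### A.6. Proof of Corollary 2.1

Absorb $\lambda$ into $f$, and let $e_j$ be the $j$th coordinate vector of $\mathbb R^p$. When $\beta^0=be_j$, some outcome has both $|\langle\varepsilon,\mathbf x_j\rangle|\le\sigma$ and a minimizer $te_j$ with $t\ne0$. This $t$ minimizes $\frac12(t-\langle\mathbf y,\mathbf x_j\rangle)^2+|t|f(e_j)$. Therefore $f(e_j)\le b+\sigma$, and so $f\le(b+\sigma)\|\cdot\|_1$.

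Now let $\beta^0\in\mathcal B(b)$ be arbitrary. On an event of probability at least $4/5-1/25>3/4$, some minimizer has support $S^0$ and $\|P_{S^0}\varepsilon\|\le5\sigma\sqrt k$. Write $P_{S^0}r=\mathbf Xv$ with $v$ supported on $S^0$. By (A.2),

$$\|\mathbf Xv\|^2=\langle r,\mathbf Xv\rangle\le f(\hat\beta+v)-f(\hat\beta)\le(b+\sigma)\|v\|_1\le(b+\sigma)k\|\mathbf Xv\|/\kappa .$$

Since $\mathbf X(\hat\beta-\beta^0)=P_{S^0}\varepsilon-\mathbf Xv$, the weak oracle property holds with $B=(b+\sigma)k/\kappa+5\sigma\sqrt k$. The lower bound of Theorem 2.3 now gives the claim. ∎

### A.7. Proof of Theorem 3.1

Part (i) follows from part (ii) by letting $\ell\uparrow\Lambda^\circ$. The proof of (ii) is a revealed preference argument in the manner of Afriat (1967).

Suppose that $H<\sigma\ell/8$. Then $\ell>1$ and $D<\sigma\ell+kb$. Delete from both walks all models that produce a zero step. This leaves the other steps and the endpoints unchanged.

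Let the first walk have length $\ell_1\ge\ell$. It ends at $\phi\,\mathbf x_{j'}$, where $\phi=\langle\mathbf x_j,\mathbf x_{j'}\rangle$. Define

$$w_t=u_t+\frac{1-\phi}{\ell_1}\Big(\sum_{s\le t}\|d_s\|\Big)\mathbf x_{j'}.$$

This sequence starts at $\mathbf x_j$ and ends at $\mathbf x_{j'}$. Modify the second walk in the same way, so that it runs from $\mathbf x_{j'}$ to $\mathbf x_j$, and join the two.

Every model contains the index retained by its walk. We thus obtain a cyclically indexed sequence $(S_t,w_t,d_t)$ with $w_t\in V_{S_t}$, $\|w_t\|\le3$, $d_t\perp V_{S_t}$ and $\Delta\le\|d_t\|\le1$, such that

$$w_{t-1}-w_t=d_t-v_t,\qquad v_t\in V_{S_t},\qquad\|v_t\|\le2\|d_t\|/\ell .$$

Put $a=\ell(\sigma\ell+kb)/\Delta$, and apply Lemma A.1 with $(S_t,S_{t-1},aw_t,d_t)$ for each $t$. The signals used have norm at most $3a+kb\le4a$, as permitted. The vector $\nu_{t-1}-\nu_t-a(d_t-v_t)$ lies in $V_{S_{t-1}\cup S_t}$ and has norm at most $2D$. Hence

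$$\langle r_t,\nu_{t-1}-\nu_t\rangle\ge a\|d_t\|\Big(\frac\sigma2-\frac{2H}\ell\Big)-2HD\ge\frac\sigma4(a\Delta-\ell D)>0.$$

On the other hand, $\hat\beta_t$ is a least squares solution over the convex set $\{f\le f(\hat\beta_t)\}$. Every $\beta$ in that set therefore has $\langle r_t,\mathbf X\beta-\nu_t\rangle\le0$. It follows that $f(\hat\beta_{t-1})>f(\hat\beta_t)$ for every $t$, which is impossible on a cycle. ∎

### A.8. Proof of Theorem 4.1

Let $J\subset\{1,\dots,p\}$. Call $j\in J$ *isolated in $J$* if there is a model $A_j\not\ni j$ with

$$|\langle Q_{A_j}\mathbf x_j,\mathbf x_i\rangle|<\gamma\quad\text{for all }i\in J\setminus\{j\}.$$

We first show that at most $2n-1$ indices are isolated in $J$, using the trace argument of Welch (1974) and Alon (2009). If there are $m\ge1$ of them, form the $m\times m$ matrix

$$M_{ji}=\langle Q_{A_j}\mathbf x_j,\mathbf x_i\rangle/\|Q_{A_j}\mathbf x_j\|^2 .$$

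It has rank at most $n$ and unit diagonal. Its other entries are at most $\gamma/\kappa^2=(2n)^{-1/2}$ in absolute value. Thus

$$m^2=(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2\le nm\Big(1+\frac{m-1}{2n}\Big),$$

and so $m\le2n-1$.

Let $J_0=\{1,\dots,p\}$, and obtain $J_l$ from $J_{l-1}$ by deleting the indices isolated in $J_{l-1}$. Then $|J_h|\ge p-(2n-1)h\ge2$.

*Claim.* Let $0\le l\le h$, let $A$ be a model with $q=k-|A|$, and let $j\in J_l\setminus A$. There is a walk from $\mathbf x_j$ retaining $A$ whose steps all have length at least $\kappa\gamma^l$ and whose total length is at least $\kappa\gamma^l\binom{q+l}{l}$.

We use induction on $q+l$. If $q=0$ or $l=0$, the single projection onto $V_A$ suffices, since its step has length at least $\kappa$.

Otherwise, $j$ is not isolated in $J_{l-1}$. So some $i\in J_{l-1}\setminus\{j\}$ has $|\langle Q_A\mathbf x_j,\mathbf x_i\rangle|\ge\gamma$. Necessarily $i\notin A$, and the constant in Lemma 2.1 satisfies $|c|\ge\gamma$.

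The induction hypothesis gives walks for $(l,A\cup\{i\},j)$ and for $(l-1,A,i)$. Concatenate them by Lemma 2.1. All steps have length at least $\kappa\gamma^l$, and the total length is at least

$$\kappa\gamma^l\left\{\binom{q-1+l}{l}+\binom{q+l-1}{l-1}\right\}=\kappa\gamma^l\binom{q+l}{l}.$$

This proves the claim.

Choose distinct $j,j'\in J_h$. Apply the claim with $l=h$ and $A=\{j'\}$, and again with the roles of $j$ and $j'$ exchanged. Since $\binom{k-1+h}{h}\ge(k/h)^h$, the first assertion follows.

For (4.1), let $x$ be the minimum in the exponent and take $h=\lceil x\rceil-1$. If $h=0$, use $\Lambda^\circ\ge\kappa$. Otherwise $2nh<p$ and $k\gamma/h\ge4/\sqrt2>e$. Hence $\Lambda^\circ\ge\kappa e^h\ge\kappa e^{x-1}$. ∎

### A.9. Proof of Theorem 4.2

Identifiability holds almost surely. Let $\phi_{ij|A}$ be the cosine of the angle between $Q_A\mathbf x_i$ and $Q_A\mathbf x_j$. Define

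$$\mu=\min_{|A|<k,\ j\notin A}\ \max_{i\notin A\cup\{j\}}|\phi_{ij|A}|,\qquad\xi_q=\min_{|A|=k-q,\ j\notin A}\frac{N_A(\mathbf x_j)}{\|Q_A\mathbf x_j\|}.$$

The numbers $\xi_q$ are finite by Theorem 2.1, and $\xi_0=1$.

For $q\ge1$, take $(A,j)$ attaining $\xi_q$, and take $i$ with $\phi=|\phi_{ij|A}|\in[\mu,1)$. Dividing (2.1) by $\|Q_A\mathbf x_j\|$ gives

$$\xi_q\ge\sqrt{1-\phi^2}\,\xi_{q-1}+\phi\,\xi_q .$$

Hence $\xi_q\ge\sqrt{(1+\phi)/(1-\phi)}\,\xi_{q-1}\ge e^\mu\xi_{q-1}$, and so $\xi_q\ge e^{q\mu}$. In particular,

$$\Lambda^\circ\ge\sqrt{1-\langle\mathbf x_1,\mathbf x_2\rangle^2}\ e^{(k-1)\mu}.\tag{A.3}$$

Next let $m=\lceil k/2\rceil$, and let $o_1,\dots,o_m$ be the Gram–Schmidt orthonormalization of $\mathbf x_1,\dots,\mathbf x_m$. Start from $m^{-1/2}\sum_lo_l$ and concatenate walks retaining $\{1,\dots,l-1\}$, for $l=m,\dots,1$. The walk with index $l$ removes the component $o_l/\sqrt m$, and the supremum of its length is at least $\xi_{k-l+1}/\sqrt m$. Thus

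$$\Lambda\ge\sqrt{k/2}\ e^{k\mu/2}.\tag{A.4}$$

It remains to bound $\mu$. Fix $(A,j)$ and condition on the columns in $A\cup\{j\}$. The cosines $\phi_{ij|A}$ are then independent, and there are at least $p/2$ of them. Each is distributed as $g_1/\|g\|$, where $g$ is standard normal in $\mathbb R^{n-|A|}$.

The events $g_1^2\ge L/2$ and $\|g\|^2-g_1^2\le2n$ are independent. Their probabilities are at least $c_0e^{-L/2}$ and $1/2$, where $c_0>0$ is an absolute constant. Together they imply $g_1^2/\|g\|^2\ge L/(6n)$.

There are at most $k(ep/k)^k\le e^{k(L+2)}$ pairs $(A,j)$. Therefore

$$P\big(\mu<\sqrt{L/(6n)}\big)\le\exp\{k(L+2)-c_0ke^{L/2}/4\}\le e^{-k}$$

when $C_0$ is large enough. Also $|\langle\mathbf x_1,\mathbf x_2\rangle|\le1/2$ with probability at least $1-2e^{-n/8}$. The theorem follows from (A.3) and (A.4), since $k-1\ge k/2$ and $2\sqrt6<5$. ∎

### A.10. Proof of Theorem 4.3

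(i) Let $G$ have entries $G_{\mathrm{parent}(i),i}=1$ and zeros elsewhere, so that $\|\rho G\|=\rho\sqrt m=\delta/3$. By (4.2), $\mathbf X(I-\rho G)$ is diagonal with entries $1$ or $\sqrt{1-\rho^2}$. The eigenvalues of $\mathbf X^T\mathbf X$ therefore lie between

$$\frac{1-\delta^2/9}{(1+\delta/3)^2}\ge1-\frac{2\delta}3\qquad\text{and}\qquad(1-\delta/3)^{-2}\le1+\delta.$$

In particular, $\kappa^2\ge2/3$.

(ii) Suppose that $j$ has height $t$, that $A$ contains neither $j$ nor a descendant of $j$, and that $|A|+mt\le k$. We show by induction on $t$ that

$$N_A(\mathbf x_j)\ge\kappa(2m\rho/3)^t .$$

The case $t=0$ is immediate. For $t\ge1$, let $i_1,\dots,i_m$ be the children of $j$, and put $A_l=A\cup\{i_1,\dots,i_l\}$.

The vector $\mathbf e_{i_l}$ appears only in the columns of $i_l$ and its descendants. It is thus orthogonal to $\mathbf x_j$ and to $V_{A_{l-1}}$, which gives

$$\langle Q_{A_{l-1}}\mathbf x_j,\mathbf x_{i_l}\rangle=\rho\|Q_{A_{l-1}}\mathbf x_j\|^2\ge2\rho/3.$$

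Applying (2.1) for $l=1,\dots,m$ yields

$$N_A(\mathbf x_j)\ge\frac{2\rho}3\sum_{l=1}^mN_{A_{l-1}}(\mathbf x_{i_l}).$$

Each pair $(A_{l-1},i_l)$ meets the induction hypothesis, so the induction is complete. Now take $j$ to be either root and let $A$ consist of the other root. The result follows from $\kappa\ge4/5$ and $2m\rho/3\ge\delta\sqrt m/5$.

(iii) Put $\tau=2\delta\sqrt m=6m\rho$. We have $\Sigma_{ji}=\rho^{\operatorname{dist}(i,j)}$ within a tree, and $\Sigma_{ji}=0$ across the two trees. Every node in the tree of $j$ is reached from $j$ by $s$ upward moves followed by $t$ downward moves, and each pair $(s,t)$ accounts for at most $m^t$ nodes. Since $\rho\tau\le1/6$ and $m\rho/\tau=1/6$,

$$\sum_{i\ne j}\Sigma_{ji}\frac{w_i}{w_j}\le\sum_{s,t\ge0}(\rho\tau)^s(m\rho/\tau)^t-1\le\frac{11}{25}.$$

Thus $W^{-1}\Sigma W=I+M$, where $M$ has absolute row sums at most $11/25$. The matrix in (iii) equals $M_{S^cS}(I+M_{SS})^{-1}$. Its absolute row sums are at most $(11/25)/(14/25)=11/14$. ∎

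## References

Afriat, S. N. (1967), "The construction of utility functions from expenditure data," *International Economic Review*, **8**, 67–77.

Alon, N. (2009), "Perturbed identity matrices have high rank: proof and applications," *Combinatorics, Probability and Computing*, **18**, 3–15.

Bellec, P. C. (2018), "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

Bondell, H. and Reich, B. (2008), "Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR," *Biometrics*, **64**, 115–123.

Candès, E. and Plan, Y. (2009), "Near-ideal model selection by $\ell_1$ minimization," *Annals of Statistics*, **37**, 2145–2177.

Celentano, M. and Montanari, A. (2022), "Fundamental barriers to high-dimensional regression with convex penalties," *Annals of Statistics*, **50**, 170–196.

Güntürk, C. S. and Thao, N. T. (2019), "Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements," arXiv preprint.

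Horn, R. A. and Johnson, C. R. (2013), *Matrix Analysis*, 2nd ed., Cambridge University Press.

Jacob, L., Obozinski, G. and Vert, J.-P. (2009), "Group lasso with overlap and graph lasso," *Proceedings of the 26th International Conference on Machine Learning*, 433–440.

Jia, J. and Yu, B. (2010), "On model selection consistency of the elastic net when $p\gg n$," *Statistica Sinica*, **20**, 595–611.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021), "On the power of preconditioning in sparse linear regression," arXiv:2106.09207.

Lee, J. D., Sun, Y. and Taylor, J. E. (2015), "On model selection consistency of regularized M-estimators," *Electronic Journal of Statistics*, **9**, 608–642.

Loh, P.-L. and Wainwright, M. J. (2017), "Support recovery without incoherence: a case for nonconvex regularization," *Annals of Statistics*, **45**, 2455–2482.

Lv, J. and Fan, Y. (2009), "A unified approach to model selection and sparse recovery using regularized least squares," *Annals of Statistics*, **37**, 3498–3528.

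Meshulam, R. (1996), "On products of contractions," *Discrete Mathematics*, **154**, 307–310.

Qiao, W., Lian, H. and Xie, M. (2016), "Model selection of hierarchically structured covariates using elastic net," *Electronic Journal of Statistics*, **10**, 3775–3806.

Rockafellar, R. T. (1966), "Characterization of the subdifferentials of convex functions," *Pacific Journal of Mathematics*, **17**, 497–510.

Tan, B., Yang, A. and Rush, C. (2026), "Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs," arXiv:2608.07432.

Tibshirani, R. (1996), "Regression shrinkage and selection via the lasso," *Journal of the Royal Statistical Society B*, **58**, 267–288.

Tropp, J. A. (2006), "Just relax: convex programming methods for identifying sparse signals in noise," *IEEE Transactions on Information Theory*, **52**, 1030–1051.

Vaiter, S., Peyré, G. and Fadili, J. (2018), "Model consistency of partly smooth regularizers," *IEEE Transactions on Information Theory*, **64**, 1725–1737.

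Wainwright, M. J. (2009), "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Transactions on Information Theory*, **55**, 2183–2202.

Welch, L. R. (1974), "Lower bounds on the maximum cross correlation of signals," *IEEE Transactions on Information Theory*, **20**, 397–399.

Yang, Y. (2005), "Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation," *Biometrika*, **92**, 937–950.

Zhang, C.-H. (2010), "Nearly unbiased variable selection under minimax concave penalty," *Annals of Statistics*, **38**, 894–942.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017), "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electronic Journal of Statistics*, **11**, 752–799.

Zhao, P. and Yu, B. (2006), "On model selection consistency of Lasso," *Journal of Machine Learning Research*, **7**, 2541–2563.

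Zou, H. (2006), "The adaptive lasso and its oracle properties," *Journal of the American Statistical Association*, **101**, 1418–1429.

Zou, H. and Hastie, T. (2005), "Regularization and variable selection via the elastic net," *Journal of the Royal Statistical Society B*, **67**, 301–320.
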